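\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\T{{\sf T}}
\def\cT{\mathcal T}
\def\<{\langle}
\def\>{\rangle}
\def\xs{\hat x^{\rm s}}
\def\xl{\hat x^{\rm L}}
\def\RK{R_{\rm Kry}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{The Exact Cost of Computing Spectral Estimators\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral estimator for a generalized linear model is the principal eigenvector of a label-weighted covariance matrix. For a Gaussian sensing matrix $A\in\R^{n\times d}$ with $n/d\to\delta$, we determine, with the leading constant, how many products with $A$ and $A^\T$ are needed to compute it to accuracy $\varepsilon$. If some linear estimator is correlated with the signal, the answer is $\log(1/\varepsilon)/\log(1/R)$ pairs of products, for an explicit $R$. Otherwise a further $\log d/\log(\delta/\delta^*)$ pairs are necessary and sufficient, where $\delta^*$ is the threshold of the best spectral method. The lower bounds hold for all adaptive algorithms, whenever $\log(1/\varepsilon)=o(d)$. They are attained by a slight modification of the approximate message passing iteration that Mondelli, Thrampoulidis and Venkataramanan introduced as a proof device. Under a regularity condition on the spectrum, this iteration converges strictly faster than the Lanczos method unless all nonzero weights are equal. For phase retrieval, the ratio of the iteration counts can be arbitrarily large.
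\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates an unknown signal $x\in\R^d$ to known sensing vectors $a_1,\dots,a_n$ through independent labels
\begin{equation}\label{eq:model}
y_i\sim p(\,\cdot\mid\<x,a_i\>),\qquad 1\le i\le n.
\end{equation}
Phase retrieval, one-bit compressed sensing and regression with a single neuron all have this form. Iterative methods for these problems usually start from one of two estimators. Let $A$ be the matrix with rows $a_i$, and let $\cT_L,\cT_s$ be preprocessing functions. The \emph{linear estimator} $\xl$ is a multiple of $A^\T\cT_L(y)$. The \emph{spectral estimator} $\xs$ is the principal eigenvector of
\begin{equation}\label{eq:D}
D=A^\T ZA,\qquad Z=\diag(\cT_s(y_1),\dots,\cT_s(y_n)).
\end{equation}
For Gaussian $A$ and $n/d\to\delta$, the overlap of $\xs$ with $x$ was computed in \cite{LL,MM}, and the best $\cT_s$ was found in \cite{MM,LAL}.

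Mondelli, Thrampoulidis and Venkataramanan \cite{MTV} showed how to combine the two estimators into a more accurate one. To find their joint law, they built a generalized approximate message passing (GAMP) iteration \cite{Rangan} that starts at $\xl$ and approaches $\xs$. They describe it as a power method, and use it only inside the proof. Their construction suggests that the linear estimator may also be of computational use. It costs one product with $A^\T$, whereas $\xs$ must be found iteratively. Call one product with $A$ followed by one with $A^\T$ a \emph{pass}.
\begin{center}
\emph{How many passes does the spectral estimator require,\\ and how many does the linear estimator save?}
\end{center}

Theorem \ref{th:main} answers both questions. The least number of passes that gives squared error $\varepsilon$ is
\begin{equation}\label{eq:answer}
(1+o(1))\left[\frac{\log(1/\varepsilon)}{\log(1/R)}+\mathbf 1\{\text{no linear estimator is effective}\}\,\frac{\log d}{\log(\delta/\delta^*)}\right].
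\end{equation}
Here $R<1$ is the quantity that reaches $1$ at the phase transition of $\xs$, and $\delta^*$ is the threshold of the best spectral method. Theorem \ref{th:gamp} shows that the iteration of \cite{MTV} attains this cost once one of its coefficients is replaced by a Rayleigh quotient. Theorem \ref{th:krylov} shows that the Lanczos method, which also uses one pass per step, generally does not. GAMP is a power method for a non-symmetric operator on $\R^{d+n}$. It keeps an $n$-dimensional iterate and reweights it using the labels, which a method that sees only $D$ cannot do.

Earlier query lower bounds show that Krylov methods are optimal, up to constant or logarithmic factors, on specially chosen hard instances. This was done for eigenvectors in \cite{SER,BHSW} and for linear systems in \cite{BHSW,DEM,Shamir}. The closest precursor of our $\log d$ term is due to Simchowitz, El Alaoui and Recht \cite{SER}. They bound the growth of the overlap with the spike of a Wigner matrix, and we follow their plan of proving geometric growth. Our argument is different: we need the exact growth factor, and for a noiseless channel the relevant likelihood ratios are singular.

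Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW} proved that Bayes AMP is the best first-order method for estimating the \emph{signal}, for Lipschitz updates and a fixed number of iterations. Here the target is the estimator itself, the updates are arbitrary, and the number of iterations may be nearly linear in $d$. Zhang \cite{Zhang} studies polynomial approximation of eigenvectors and its link with AMP in the spiked Wigner model. The relation between linearized GAMP and the matrix \eqref{eq:D} appears in \cite{MM,MKLZ}. The number $R$ appears in \cite[Appendix E]{MTV} as the slope of state evolution at its fixed point. To our knowledge, it was not known that this rate persists to arbitrary accuracy, that it is optimal, or that it beats Lanczos.

Section \ref{sec:prel} fixes the setting, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives two examples. Section \ref{sec:proof} proves Theorems \ref{th:main} and \ref{th:gamp}. A random matrix lemma and Theorem \ref{th:krylov} are proved in the appendices.

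\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_E$ for the orthogonal projector onto $E$, and $P_E^\perp=I-P_E$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $d\to\infty$. Limits of random quantities are in probability unless stated otherwise. The constants $C,c>0$ depend neither on $d$ nor on the iteration number.

\subsection{Generalized Linear Model}

The signal $x$ is uniform on the sphere of radius $\sqrt d$. The matrix $A$ is independent of $x$ with i.i.d.\ ${\sf N}(0,1/d)$ entries, the labels follow \eqref{eq:model}, and $n/d\to\delta\in(0,\infty)$. Put
\[
e=x/\sqrt d,\qquad g=Ax,\qquad \bar g=Ae=g/\sqrt d .
\]
The pairs $(g_i,y_i)$ are i.i.d.\ copies of $(G,Y)$ with $G\sim{\sf N}(0,1)$. We take them from a single infinite sequence. Let $B$ be the restriction of $A$ to $e^\perp$. In an orthonormal basis, it is an $n\times(d-1)$ Gaussian matrix independent of $(x,g,y)$. No regularity of the channel is assumed. Define
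\begin{equation}
\gamma(y)=\E\{G^2\mid Y=y\}-1,\qquad \Delta=\delta\,\E\{\gamma(Y)^2\}.
\end{equation}
Then $\Delta=\delta/\delta^*$, where $\delta^*$ is the optimal spectral threshold of \cite{MM}.

\subsection{Linear and Spectral Estimators}

Let $Z_L=\cT_L(Y)$ be square integrable, and set $\xl=\frac{\sqrt d}{n}A^\T\cT_L(y)$. Its limiting overlap with $x$ is nonzero exactly when $\E\{GZ_L\}\ne0$ \cite[Lemma 2.1]{MTV}. So an effective linear estimator exists unless $\E\{G\mid Y\}=0$ almost surely.

Let $Z_s=\cT_s(Y)$, and let $\xs$ be a unit eigenvector for the largest eigenvalue $\lambda_1$ of $D$. We work under the spectral assumptions of \cite{MTV}.

\medskip
\noindent\textbf{(A1)} $\mathbb P(Z_s=0)<1$.

\noindent\textbf{(A2)} $Z_s$ is bounded, with essential supremum $\tau$.

\noindent\textbf{(A3)} $\E\{Z_s/(\lambda-Z_s)^2\}$ and $\E\{Z_sG^2/(\lambda-Z_s)\}$ tend to $+\infty$ as $\lambda\downarrow\tau$.

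\noindent\textbf{(A4)} There is $\lambda^*>\tau$ such that
\begin{equation}\label{eq:R}
\delta\,\E\left\{\frac{Z_s(G^2-1)}{\lambda^*-Z_s}\right\}=1,\qquad R:=\delta\,\E\left\{\frac{Z_s^2}{(\lambda^*-Z_s)^2}\right\}<1 .
\end{equation}

Condition (A4) says that $\xs$ is above its phase transition. In the notation of \cite{MTV}, $R=1-\delta\psi_\delta'(\lambda_\delta^*)$. By (A3), $\tau>0$. Dividing $\cT_s$ by $\lambda^*$ changes neither $\xs$ nor $R$, so outside Section \ref{sec:ex} we take $\lambda^*=1$. We then set
\begin{equation}
\zeta(y)=\frac{\cT_s(y)}{1-\cT_s(y)},\qquad \theta=1+\delta\,\E\{\zeta(Y)\}.
\end{equation}
The variable $\zeta(Y)$ is bounded and exceeds $-1$. Since $\delta\E\{\zeta\gamma\}=1$ and $\delta\E\{\zeta^2\}=R$, the Cauchy--Schwarz inequality gives $\Delta\ge1/R>1$.

\begin{lemma}[{\cite{LL,MM}; see \cite[Lemma 2.2]{MTV}}]\label{lem:known}
Under (A1)--(A4), $\lambda_1\to\theta$, the second eigenvalue of $D$ has a limit smaller than $\theta$, and
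\[
\<\xs,e\>^2\to\rho_s^2=\frac{1-R}{1-R+\delta\E\{\zeta^2G^2\}}\in(0,1).
\]
\end{lemma}

\subsection{Algorithms}

An algorithm knows the channel, $\cT_s$ and the labels $y$, and it has an independent random seed. In each pass it chooses $v$ and receives $Av$, then chooses $u$ and receives $A^\T u$. We call these \emph{right} and \emph{left} queries. The queries and the output $\hat v$ are arbitrary measurable functions of what has been seen, and arithmetic is exact. The error is the squared distance from $\xs$ to the line through $\hat v$:
\[
\err(\hat v)=\min_{c\in\R}\|\xs-c\hat v\|^2 .
\]
Let $N_d(\varepsilon)$ be the least number of passes with which some algorithm achieves $\err(\hat v)\le\varepsilon$ with probability at least $1/2$.

We use the standard Gaussian conditioning property \cite{Bolthausen,BM,SER}. Let $V$ be spanned by $e$ and the right queries made so far, and $U$ by the left queries. Given $x,g,y$, the seed and all replies, $P_U^\perp AP_V^\perp$ has the law of $P_U^\perp WP_V^\perp$, where $W$ is a fresh copy of $A$.

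\section{Main Results}\label{sec:main}

Assumptions (A1)--(A4) are in force throughout.

\subsection{The Number of Passes}

\begin{theorem}[Exact cost]\label{th:main}
Let $\varepsilon_d\to0$ with $\log(1/\varepsilon_d)=o(d)$.
\begin{enumerate}
\item If $\E\{G\mid Y\}$ is not almost surely zero, then
\[
N_d(\varepsilon_d)=(1+o(1))\,\frac{\log(1/\varepsilon_d)}{\log(1/R)} .
\]
\item If $\E\{G\mid Y\}=0$ almost surely, then
\[
N_d(\varepsilon_d)=(1+o(1))\left[\frac{\log d}{\log\Delta}+\frac{\log(1/\varepsilon_d)}{\log(1/R)}\right].
\]
\end{enumerate}
\end{theorem}

\begin{remark}[What is the linear estimator worth?]
The lower bound in part 1 holds even if the algorithm is told $x$ and $g$. To leading order, then, any effective linear estimator is as useful for computing $\xs$ as the signal itself. When there is none, $(1+o(1))\log d/\log\Delta$ passes are necessary and sufficient just to reach a non-vanishing overlap with $x$; see Proposition \ref{prop:weak} and the proof of Theorem \ref{th:gamp}.
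\end{remark}

\subsection{An Optimal Algorithm}

With $F=\diag(\zeta(y_i))$, consider the iteration
\begin{equation}\label{eq:gamp}
u^{t+1}=F(Av^t-u^t),\qquad v^{t+1}=A^\T u^{t+1}-\beta_tv^t ,
\end{equation}
and the initialization
\begin{equation}\label{eq:init}
u^0=\cT_L(y)/\sqrt d,\qquad v^0=A^\T u^0=(n/d)\,\xl .
\end{equation}
For $\beta_t=\theta-1$ this is the GAMP iteration of \cite[Section 5.3]{MTV}, up to scalar normalizations and the absorption of $F$ into $u^t$. To remove the mismatch between $\theta$ and $\lambda_1$ at finite $d$, we use
\begin{equation}\label{eq:RQ}
\beta_t=\frac{\<Av^t,ZAv^t\>}{\|v^t\|^2}-1 .
\end{equation}
This needs no extra product, so each step is one pass.

\begin{theorem}[Optimality of GAMP]\label{th:gamp}
Fix $R'\in(R,1)$.
\begin{enumerate}
\item Suppose $\E\{GZ_L\}\ne0$. Run \eqref{eq:gamp} from \eqref{eq:init}, with $\beta_t=\theta-1$ for $t<t_0$ and with \eqref{eq:RQ} afterwards. If the constant $t_0$ is large enough, then w.h.p.
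\begin{equation}\label{eq:upper}
\err(v^t)\le C(R')^t\qquad\text{for all }t\ge0\text{ simultaneously.}
\end{equation}
\item For any channel and any $\eta>0$, one can find in $(1+\eta)\log d/\log\Delta$ passes a pair $(v^0,u^0)$ from which \eqref{eq:gamp} with \eqref{eq:RQ} satisfies \eqref{eq:upper} w.h.p.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the Lanczos Method}

The empirical spectral distribution of $D$ converges to a law $\nu$. The function $\omega(z)=1/\int(z-a)^{-1}\nu({\rm d}a)$ satisfies \cite{SB}
\begin{equation}\label{eq:MP}
z=\omega+\delta\,\E\left\{\frac{\omega Z_s}{\omega-Z_s}\right\},\qquad z\in\C\setminus\R .
\end{equation}
By \cite{SC}, $1/\omega$ extends continuously from the upper half-plane to $\R\setminus\{0\}$, where $\nu$ has a continuous density. Let $O\subset\R\setminus\{0\}$ be the set where this density is positive, and let $S$ be its closure. For this comparison only, we assume:

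\medskip
\noindent\textbf{(B)} $O$ is a finite union of intervals.
\medskip

This holds when $Z_s$ takes finitely many values, since $\omega$ is then algebraic, and in the examples below. Let $\mathsf g_S$ be the Green function of the complement of $S$ with pole at infinity. By Lemma \ref{lem:known}, $\theta>\max S$. Define the classical Krylov convergence factor \cite{DTT}
\begin{equation}\label{eq:RK}
\RK=e^{-2\mathsf g_S(\theta)},\qquad\text{so that}\qquad
\RK=\left(\frac{\sqrt{\theta-a}-\sqrt{\theta-b}}{\sqrt{\theta-a}+\sqrt{\theta-b}}\right)^2\ \text{ if }S=[a,b].
\end{equation}
Let $\mathcal K_t=\spn\{D^jx,\ D^j\xl:0\le j\le t\}$. This space contains the output of $t$ Lanczos steps started from the linear estimator, from the true signal, or from both as a block.

\begin{theorem}[Lanczos is slower]\label{th:krylov}
Assume (B).
\begin{enumerate}
\item For each $R'\in(0,\RK)$ there is $c>0$ such that, for every fixed $t$, w.h.p.\ all $v\in\mathcal K_t$ satisfy $\err(v)\ge c(R')^t$.
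\item We have $R\le\RK$, with equality if and only if $Z_s$ takes a single nonzero value.
\end{enumerate}
\end{theorem}

Thus, for small fixed $\varepsilon$ and large $d$, Lanczos needs at least about $\log R/\log\RK$ times as many steps as GAMP.

\section{Examples}\label{sec:ex}

Both $R$ and $\RK$ are invariant under rescaling of $\cT_s$, so here we leave $\cT_s$ unnormalized. Write $z(\omega)$ for the right side of \eqref{eq:MP}; then $\theta=z(\lambda^*)$. By \cite{SC}, the complement of the support of $\nu$ consists of the values $z(\omega)$ at real $\omega\neq0$ that lie outside the support of $Z_s$ and satisfy
\begin{equation}\label{eq:outside}
\delta\,\E\{Z_s^2/(\omega-Z_s)^2\}<1 .
\end{equation}

\subsection{One-bit Phase Retrieval}

Let $Y=\pm1$ according to whether $|G|$ exceeds its median, and take $\cT_s(y)=y$ and $\delta=4$. Put $\kappa=\E\{(G^2-1)\mathbf 1_{Y=1}\}\approx0.4287$. Then \eqref{eq:R} reads $(\lambda^*)^2-1=8\kappa\lambda^*$, and $z(\omega)=\omega+4\omega/(\omega^2-1)$. This gives $\theta\approx4.866$ and $S\approx[-4.404,4.404]$. Hence $R\approx0.365$, $\RK\approx0.403$ and $\Delta\approx2.94$. The gain is modest here. In the next example it is unbounded.

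\subsection{Noiseless Phase Retrieval}

Let $Y=G^2$, so that $\Delta=2\delta$. The overlap-optimal preprocessing $1-1/y$ of \cite{LAL} is unbounded, so it is used through truncations.

\begin{corollary}[Unbounded gain]
Fix $\delta>1/2$ and let $\cT_s(y)=1-1/\min\{\max\{y,1/M\},M\}$. For large $M$, (A1)--(A4) and (B) hold. As $M\to\infty$, $R$ has a limit smaller than $1$, while $\RK\to1$.
\end{corollary}

\begin{proof}
The law of $Z_s$ has a positive density on $(1-M,1-1/M)$ and atoms at both ends, so (A1)--(A3) hold. For $M=\infty$, the equation in \eqref{eq:R} is
\[
\delta\,\E\left\{\frac{(Y-1)^2}{(\lambda-1)Y+1}\right\}=1 .
\]
The left side decreases strictly from $2\delta$ to $0$ on $\lambda>1$, so there is a root. The formula for $R$ is the same with the denominator squared, so $R<1$ at this root. By dominated convergence, (A4) holds for large $M$, and $\lambda^*$, $R$ and $\theta$ converge.

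Outside the support of $Z_s$, \eqref{eq:outside} holds on two half-lines. Hence the support of $\nu$ is an interval $[a,b]$. At a nonzero point where the density vanishes, $\omega$ is real and nonzero. By \eqref{eq:contract} below and Fatou's lemma, it satisfies \eqref{eq:outside} with $\le$. It therefore lies in the closure of the two half-lines, and (B) follows. Finally, $b=z(\omega)$ for some $\omega\in(\tau,\lambda^*)$, so $-\delta\lambda^*\le b\le\theta$. The variance $\delta\E\{Z_s^2\}$ of $\nu$ diverges, so $a\to-\infty$. Now apply \eqref{eq:RK}.
\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:gamp}}\label{sec:proof}

\subsection{Proof Sketch}

The eigenvector equation is a linear system for the pair
\[
\xi=(\xs,ZA\xs)\in\R^{d+n}.
\]
For a Gaussian matrix independent of the labels, the inverse of this system expands into asymptotically orthogonal terms. Their squared sizes decay by a factor $\sqrt R$ per product (Lemma \ref{lem:res}).

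For the upper bound, this expansion confines the spectrum of the GAMP operator to a disc of radius about $\sqrt R$, apart from one eigenvalue near $1$. For the lower bound, the part of $\xi$ outside the span of the queries solves the same system for a fresh Gaussian matrix, with right side in a known subspace. Only the first term of the expansion is predictable, so each query leaves a fraction $\sqrt R$ of the squared error.

For the $\log d$ term, we show that right queries reveal a Brownian bridge from $0$ to $g$. Its clock is the squared overlap of the queries with $e$, which grows by a factor of at most about $\Delta$ per pass.

\subsection{A Resolvent Lemma}

Call a bounded function $f$ \emph{admissible} if $\delta\E\{f(Y)(G^2-1)\}=1$ and $R_f:=\delta\E\{f(Y)^2\}<1$. In particular, $\zeta$ is admissible. Put $\beta_f=\delta\E\{f(Y)\}$ and $F=\diag(f(y_i))$. Let $W$ have $n$ rows, $d$ or $d-1$ columns, and i.i.d.\ ${\sf N}(0,1/d)$ entries independent of the labels. For $s\in\C$, define
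\begin{equation}\label{eq:H}
H_f(s)=\begin{pmatrix}(1+s^2\beta_f)I&-sW^\T\\-sFW&I+s^2F\end{pmatrix},\qquad H_f=H_f(1).
\end{equation}
We write $[b_1,b_2]$ for the block matrix $\diag(b_1I,b_2I)$.

\begin{lemma}\label{lem:res}
Let $f,f'$ be admissible and $1\le s_0<R_f^{-1/4}$. Define $K[b_1,b_2]=[\delta\E\{ff'\}b_2,\,b_1]$. There is $C$, and for each $\eta>0$ there is $\kappa>0$, such that the following holds for almost every label sequence and all large $d$. For each fixed subspace $E$ of dimension at most $\kappa d$, with probability at least $1-e^{-\kappa d}$ over $W$:
\begin{enumerate}
\item[(a)] $\|W\|\le C$, and $\|H_f(s)^{-1}\|\le C$ for all $|s|\le s_0$;
\item[(b)] $\|P_E(H_f(s)^{-1}-I)P_E\|\le\eta$ for all $|s|\le s_0$;
\item[(c)] $\big\|P_E\big((H_{f'}^{-1})^\T bH_f^{-1}-\sum_{k\ge0}K^kb\big)P_E\big\|\le\eta\|b\|$ for all $b=[b_1,b_2]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:res}.

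\subsection{GAMP as an Eigensolver}

For admissible $f$ and real $\beta$, let $M_{f,\beta}$ be the linear map
\[
(v,u)\mapsto(A^\T u^+-\beta v,\ u^+),\qquad u^+=F(Av-u).
\]

\begin{lemma}[Spectrum of the GAMP operator]\label{lem:spec}
Let $R_f<R_1<1$, and let $\beta$ be any random variable with $\beta\to\beta_f$. W.h.p., $M=M_{f,\beta}$ has a simple real eigenvalue $\mu=1+o(1)$, whose spectral projector $\Pi$ satisfies
\begin{equation}\label{eq:power}
\|M^t-\mu^t\Pi\|\le CR_1^{t/2}\qquad\text{for all }t\ge0 .
\end{equation}
With $H_f$ built from $W=B$, an associated eigenvector is
\begin{equation}\label{eq:xif}
\xi_f=(e,0)+H_f^{-1}(0,F\bar g)+o(1).
\end{equation}
For $w^0=(v^0,u^0)$ as in \eqref{eq:init}, we have $\<(e,0),\Pi w^0\>\to\delta\E\{GZ_L\}$.
\end{lemma}

\begin{proof}
Let $\hat H(s)$ be \eqref{eq:H} with $A,\beta$ in place of $W,\beta_f$. Direct multiplication gives, for $s\ne0$,
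\begin{equation}\label{eq:ihara}
\begin{pmatrix}I&-A^\T\\0&I\end{pmatrix}(I-s^2M)=[1,s]\,\hat H(s)\,[1,s]^{-1}.
\end{equation}
So $\det(I-s^2M)=\det\hat H(s)$. Splitting off the coordinate $e$,
\[
\hat H(s)=\begin{pmatrix}1+s^2\beta&-s(0,\bar g)^\T\\-s(0,F\bar g)&\tilde H(s)\end{pmatrix},\qquad \tilde H(s)=H_f(s)+s^2[\beta-\beta_f,0].
\]
Take $s_0=R_1^{-1/4}$, and apply Lemma \ref{lem:res} with $E$ spanned by $(0,\bar g)$, $(0,F\bar g)$ and $(0,u^0)$. On $|s|\le s_0$, the inverse of $\tilde H(s)$ is bounded. The Schur complement satisfies, uniformly,
\[
\phi(s)=1+s^2\beta-s^2(0,\bar g)^\T\tilde H(s)^{-1}(0,F\bar g)\ \to\ 1-s^2\delta\E\{f(Y)(G^2-1)\}=1-s^2 .
\]
By Rouch\'e's theorem, $\det\hat H$ has exactly two zeros $\pm s_*$ in this disc, and $s_*\to1$. So $\mu=s_*^{-2}$ is the only eigenvalue of $M$ of modulus at least $\sqrt{R_1}$, counted with multiplicity. In particular it is real. On $|s|=s_0$, the Schur formula and \eqref{eq:ihara} bound $(I-s^2M)^{-1}$. Integrating $z^t(z-M)^{-1}$ over $|z|=\sqrt{R_1}$ gives \eqref{eq:power}.

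The kernel of $\hat H(s_*)$ is spanned by $(e,0)+s_*\tilde H(s_*)^{-1}(0,F\bar g)$, which gives \eqref{eq:xif}. Finally, the triangular matrix in \eqref{eq:ihara} sends $w^0$ to $(0,u^0)$. Therefore
\[
(e,0)^\T(I-s^2M)^{-1}w^0=\frac{(0,\bar g)^\T\tilde H(s)^{-1}(0,u^0)}{\phi(s)}\ \to\ \frac{\delta\E\{GZ_L\}}{1-s^2},
\]
uniformly on a small circle around $s=1$. Comparing residues proves the last claim.
\end{proof}

Put $\hat M=M_{\zeta,\lambda_1-1}$. For $f=\zeta$ we have $F(I-Z)=Z$, so $\hat M\xi=\xi$. Thus Lemma \ref{lem:spec} applies to $\hat M$ with $\mu=1$ exactly, and $\xi=\<\xs,e\>\xi_\zeta$.

\begin{lemma}[Local convergence]\label{lem:local}
Fix $R'\in(R,1)$. There is $\varepsilon_0>0$ such that, w.h.p., \eqref{eq:gamp} with \eqref{eq:RQ} satisfies \eqref{eq:upper} from every state $w$ with $\|w-c\xi\|\le\varepsilon_0|c|$ for some $c\ne0$.
\end{lemma}

\begin{proof}
Choose $R<R_1<R'$, let $\Pi$ be the projector of $\hat M$, and define the seminorm
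\[
|w|_*=\sup_{t\ge0}R_1^{-t/2}\|\hat M^t(I-\Pi)w\|.
\]
Then $\|(I-\Pi)w\|\le|w|_*\le C\|w\|$ and $|\hat Mw|_*\le\sqrt{R_1}\,|w|_*$. Also $\|\Pi\|\le C$, by \eqref{eq:power} at $t=0$.

For $w^t=(v^t,u^t)$, write $\Pi w^t=c_t\xi$ and $a_t=|w^t|_*/|c_t|$. Then $a_0\le C\varepsilon_0$ and $\err(v^t)\le a_t^2$. The Rayleigh quotient satisfies $|\beta_t+1-\lambda_1|\le2\|D\|\err(v^t)$. So, while $a_t$ is small, $\|w^{t+1}-\hat Mw^t\|\le C|c_t|a_t^2$, and
\[
a_{t+1}\le\frac{\sqrt{R_1}\,a_t+Ca_t^2}{1-Ca_t^2}\le\sqrt{R'}\,a_t .
\]
The lemma follows by induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:gamp}}]
For part 1, fix $R_1\in(R,1)$. The state after $t_0$ steps is
\[
\hat M^{t_0}w^0+o(1)=\Pi w^0+O(R_1^{t_0/2})+o(1).
\]
By Lemma \ref{lem:spec}, $\Pi w^0=c\xi$ with $|c|$ bounded below w.h.p. So Lemma \ref{lem:local} applies when $t_0$ is large.

For part 2, let $f=c_L\min\{\gamma,L\}$, with $c_L>0$ chosen so that $\delta\E\{f\gamma\}=1$. As $L\to\infty$, $R_f\to1/\Delta$. Fix $L$ and $R_1>R_f$ with $R_1$ close to $1/\Delta$. Iterate $M_{f,\beta_f}$ from a uniformly random unit vector $w$ for $t=\lceil(1+\eta/2)\log d/\log(1/R_1)\rceil$ steps. Its projector has norm at least $1$, so $\|\Pi w\|\ge d^{-1/2}/\log d$ w.h.p. Also $\mu^t=d^{o(1)}$ and $R_1^{t/2}\le d^{-1/2-\eta/4}$. By \eqref{eq:power}, the resulting state is parallel to $\xi_f$ up to an angle $o(1)$.

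Let $v_f,v_\zeta$ be the first blocks of $\xi_f,\xi_\zeta$, which have bounded norms. Put $a=\delta\E\{f\zeta\}\in(-1,1)$. Then $\sum_kK^k[1,0]=I/(1-a)$. By \eqref{eq:xif} and Lemma \ref{lem:res}(c),
\[
\<v_f,v_\zeta\>\to1+\frac{\delta\E\{f\zeta G^2\}}{1-a}=\frac{\delta\E\{(1+\zeta)f\gamma\}}{1-a}>0,
\]
because $1+\zeta>0$, and $f\gamma$ is nonnegative with positive mean. So we hold a vector whose overlap with $\xs$ is bounded below. By the spectral gap in Lemma \ref{lem:known}, a constant number of power steps on $D+CI$ gives a unit vector $v$ within any prescribed constant distance of $\pm\xs$. Apply Lemma \ref{lem:local} to $(v,ZAv)$.
\end{proof}

\subsection{The Cost of Accuracy}

Here $F=\diag(\zeta(y_i))$, and we count single queries, two per pass. Let $V_j$ be spanned by $e$ and the right queries among the first $j$, and $U_j$ by the left queries among them. Define
\[
\Omega=[\sqrt R,1],\qquad \|w\|_\Omega^2=\<w,\Omega w\>,\qquad \Phi_j=\|P_{V_j\oplus U_j}^\perp\xi\|_\Omega^2 .
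\]
For $f=f'=\zeta$, we have $K\Omega=\sqrt R\,\Omega$.

\begin{proposition}\label{prop:acc}
For each $\eta>0$ there is $\kappa'>0$ such that, for every algorithm, w.h.p.
\[
\Phi_{j+1}\ge(\sqrt R-\eta)\,\Phi_j\qquad\text{for all }j\le\kappa'd .
\]
\end{proposition}

\begin{proof}
Fix $j$ and write $V=V_j$, $U=U_j$. Let $\mathcal G$ be generated by $x,g,y$, the seed and the first $j$ replies. By Gaussian conditioning, we can complete $P_U^\perp AP_V^\perp$ with independent Gaussians to a matrix $W$. This matrix is independent of $\mathcal G$, is distributed as $A$, and satisfies $P_U^\perp WP_V^\perp=P_U^\perp AP_V^\perp$.

Write $\xi=(v,u)$ and $\xi'=(v',u')=(P_V^\perp v,P_U^\perp u)$. Then
\[
A^\T u-W^\T u'\in V+A^\T U,\qquad Av-Wv'\in U+AV .
\]
We also have $\lambda_1v=A^\T u$ and $(I+F)u=FAv$. It follows that
\[
h:=\big(\lambda_1v'-W^\T u',\ (I+F)u'-FWv'\big)
\]
lies in
\[
E:=(V_{j+1}+A^\T U)\oplus(U_{j+1}+FU+FAV).
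\]
The next query is $\mathcal G$-measurable, hence so is $E$. Moreover $\dim E\le3j+3$.

Suppose that $|\lambda_1-\theta|\le\eta$ and that the conclusions of Lemma \ref{lem:res} hold for $W$ and $E$. Since $H_\zeta\xi'=h+(\theta-\lambda_1)(v',0)$, part (a) gives
\[
\|h\|\le C\|\xi'\|,\qquad\|\xi'-H_\zeta^{-1}h\|\le C\eta\|\xi'\|.
\]
Parts (b) and (c) hold for all vectors of $E$ at once, so they apply to $h$. They give
\[
\|P_E\xi'\|_\Omega^2=\|h\|_\Omega^2+O(\eta\Phi_j),\qquad
\Phi_j=\|\xi'\|_\Omega^2=\frac{\|h\|_\Omega^2}{1-\sqrt R}+O(\eta\Phi_j).
\]
The projector $P_E$ commutes with $\Omega$, and $E\supset V_{j+1}\oplus U_{j+1}$. Hence
\[
\Phi_{j+1}\ge\|P_E^\perp\xi'\|_\Omega^2=\Phi_j-\|P_E\xi'\|_\Omega^2\ge(\sqrt R-C\eta)\Phi_j ,
\]
with $C$ independent of $\eta$ and $j$. The event $|\lambda_1-\theta|\le\eta$ holds w.h.p.\ and is common to all $j$. Lemma \ref{lem:res} fails with probability at most $e^{-\kappa d}$ for each $j\le\kappa d/4$. Take a union bound and rescale $\eta$.
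\end{proof}

\subsection{The Cost of Having No Linear Estimator}

\begin{proposition}\label{prop:weak}
Suppose $\E\{G\mid Y\}=0$, and fix $\eta\in(0,1)$. If an algorithm makes $k\le(1-\eta)\log d/\log\Delta$ passes, then w.h.p.\ its output satisfies $\<\hat v,e\>^2\le d^{-\eta/2}\|\hat v\|^2$.
\end{proposition}

\begin{proof}
Condition on the seed. Put $L=\log d$ and $\bar A=\sqrt dA$, so that $\bar Ae=g$. We grant a free right query on the reply to each left query, and a last one on the output. We may take the queries on each side to be orthonormal.

There are then $2k+1$ steps, with right queries $v_j$ and left queries $u_l$. In this proof, $V_j=\spn\{v_1,\dots,v_j\}$ and $U_j=\spn\{u_l:2l\le j\}$. At an odd step $j$, the algorithm chooses $v_j$. At step $j=2l$, it chooses $u_l$ and learns $z_l=P_{V_{j-1}}^\perp\bar A^\T u_l$, and we set $v_j=z_l/\|z_l\|$. In both cases it then learns $P_{U_j}^\perp\bar Av_j$. The other components of each reply are determined by earlier replies. Note that $\bar A^\T U_j\subset V_j$. Let
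\[
\alpha_j=\<v_j,e\>,\qquad t_j=\sum_{i\le j}\alpha_i^2,\qquad e_j=P_{V_j}^\perp e .
\]
We must show that $t_{2k+1}\le d^{-\eta/2}$ w.h.p.

\medskip\noindent\emph{Step 1: the law of the replies.}
Starting from $m_0=0$, define
\begin{equation}\label{eq:bridge}
q_j=\frac{\alpha_j}{1-t_{j-1}}(g-m_{j-1})+\sqrt{\frac{1-t_j}{1-t_{j-1}}}\,w_j,\qquad m_j=m_{j-1}+\alpha_jq_j ,
\end{equation}
where $w_j\sim{\sf N}(0,I_n)$ is independent of all earlier variables, including $\alpha_j$. By the \emph{past} we mean $g,y$ and the variables $\alpha_i,q_i,z_l$ generated so far. We claim that the $w_j$ can be constructed so that:
\begin{enumerate}
\item[(i)] For $j=2l$, put $b_l=\<u_l,g-m_{j-1}\>$ and $c_l=b_l^2/(1-t_{j-1})$. Given the past, $v_j$ is uniform on the unit sphere of $V_{j-1}^\perp$, and independently $\|z_l\|^2\sim c_l+\chi^2_{d-j}$. Moreover $\alpha_j=b_l/\|z_l\|$.
\item[(ii)] $P_{U_j}^\perp\bar Av_j=P_{U_j}^\perp q_j$ and $\bar Ae_j=P_{U_j}^\perp(g-m_j)$.
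\item[(iii)] Given the past after step $j$, $e_j$ is uniform on the sphere of radius $\sqrt{1-t_j}$ in $V_j^\perp$.
\end{enumerate}
We argue by induction. Given $e$ and the past, the unexplored block of $\bar A$ is standard Gaussian, conditioned on its value at $e_{j-1}$. That value is given by (ii). So for $j=2l$, the vector $z_l$ is $b_le_{j-1}/(1-t_{j-1})$ plus a standard Gaussian vector orthogonal to $V_{j-1}$ and $e$. By (iii), the law of $(e_{j-1},z_l)$ is invariant under rotations of $V_{j-1}^\perp$. This gives (i), and shows that $e_j$ is uniform given $z_l$. At an odd step, $e_j$ is uniform given $\alpha_j$.

Next, decompose $v_j$ along $e_{j-1}$ and its orthogonal complement. This gives the first identity in (ii), with the component of $w_j$ in $U_j$ drawn afresh. The law of $q_j$ does not involve $e_j$, so (iii) persists. Finally, $\bar Ae_j=\bar Ae_{j-1}-\alpha_j\bar Av_j$ is orthogonal to $U_j$. This gives the second identity in (ii).

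\medskip\noindent\emph{Step 2: frozen coefficients.}
Call $y$, together with the $q_i$ and $z_l$, the \emph{view}. All queries are functions of the view. Consider a \emph{frozen} process, in which the view is generated by \eqref{eq:bridge} and the law in (i), but with deterministic numbers in place of all $\alpha_i$ and $c_l$. Fix $\Delta'>\Delta$ and a step $j$ with $t:=t_j\le d^{-\eta/2}$. Let $\operatorname{cl}(\cdot)$ clip each coordinate to $[-L,L]$. We claim that, outside an event of probability $e^{-cL^4}$,
\begin{equation}\label{eq:frozen}
\sum_{l:\,2l-1\le j}\<u_l,\operatorname{cl}(g-m_j)\>^2\le\Delta'\,d\,t_j+L^8 .
\end{equation}

In a frozen process, \eqref{eq:bridge} is the transition rule of a Brownian bridge. So $(m_1,\dots,m_j,g)$ is a standard Brownian motion at times $(t_1,\dots,t_j,1)$. A vector $q_i$ with $\alpha_i=0$ is independent noise, and each $z_l$ is a function of the earlier view and independent noise. By the Markov property, the law of $g$ given the view up to step $j$ is its law given $(y,m_j)$. This is a product measure.

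Let $\varrho=\E\{\operatorname{cl}(g-m_j)\mid y,m_j\}$. Each $u_l$ in \eqref{eq:frozen} is a function of this view. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\mathbb P\big(|\<u_l,\operatorname{cl}(g-m_j)-\varrho\>|>L^3\big)\le2e^{-L^4/2}.
\end{equation}

To bound $\|\varrho\|$, let $m$ be one coordinate of $m_j$. It is a Gaussian observation of $G$ with signal-to-noise ratio $t/(1-t)$. The derivative of the minimum mean square error in this ratio is minus the expected squared posterior variance; this also holds at zero for inputs with finite moments \cite{GWSV}. Given $Y$, the derivative is bounded in modulus by $\E\{G^4\mid Y\}$. At zero it equals $-(1+\gamma(Y))^2$, because $\E\{G\mid Y\}=0$. Dominated convergence and $\E\{\gamma\}=0$ give, as $t\to0$,
\[
\E\big\{\E\{G-m\mid Y,m\}^2\big\}=1-t-\E\{{\rm Var}(G\mid Y,m)\}=t\,\E\{\gamma^2\}+o(t).
\]
Clipping changes $G-m$ by $O(e^{-L^2/5})$ in $L^2$. Hence $\E\|\varrho\|^2\le(\Delta+o(1))dt+1$. The $\varrho_i^2$ are independent and lie in $[0,L^2]$. For fixed $\Delta_1\in(\Delta,\Delta')$, Bernstein's inequality gives $\|\varrho\|^2\le\Delta_1dt+L^6$ outside probability $e^{-cL^4}$. There are $O(L)$ vectors $u_l$, and they are orthonormal. So Bessel's inequality and \eqref{eq:hoeff} prove \eqref{eq:frozen}.

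\medskip\noindent\emph{Step 3: from frozen to adaptive coefficients.}
Stop the true process as soon as $t_j>d^{-\eta/2}$. Before then, $g$ and all the $q_i$ have norm at most $d$, except with exponentially small probability. In that case $c_l\le d^3$. Round each $\alpha_i$ and $c_l$ towards zero to a multiple of $d^{-10}$. There are $e^{O(L^2)}$ possible rounded sequences.

Modify the process by generating $q_i$ and $\|z_l\|^2$ from the rounded coefficients, recomputing $t_i$ and $m_i$ in \eqref{eq:bridge} accordingly. At each step, this moves the mean and standard deviation of a nondegenerate Gaussian, and the shift of a $\chi^2$ variable, by at most $d^{-8}$. So each transition changes by at most $d^{-2}$ in total variation. The two processes can therefore be coupled to agree w.h.p.

Drive the modified process and all the frozen processes by the same $(g,y)$ and the same noise variables. The view of the modified process is then the view of the frozen process indexed by its own rounded coefficients. Since $e^{O(L^2)}e^{-cL^4}\to0$, w.h.p.\ \eqref{eq:frozen} holds for all rounded sequences at once. Rounding does not increase $t_j$, and moves $m_j$ by at most $d^{-8}$. So w.h.p.\ the true process satisfies \eqref{eq:frozen}, with $2L^8$ in place of $L^8$, at every $j$ with $t_j\le d^{-\eta/2}$.

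\medskip\noindent\emph{Step 4: the recursion.}
W.h.p.\ the following hold simultaneously:
\begin{itemize}
\item $\|g\|_\infty\le L/2$, and $\|w_i\|_\infty\le L$ for all $i$;
\item $|\<u_l,w_i\>|\le L$ whenever $i\ge2l$, since $w_i$ is then independent of $u_l$;
\item $\|z_l\|^2\ge(1-o(1))d$ for all $l$, by (i);
\item $\alpha_i^2\le L^2/d$ for all odd $i$, by (iii).
\end{itemize}
From \eqref{eq:bridge},
\[
\frac{g-m_i}{1-t_i}=\frac{g-m_{i-1}}{1-t_{i-1}}-\frac{\alpha_iw_i}{\sqrt{(1-t_i)(1-t_{i-1})}} .
\]
Let $j$ be odd with $t_j\le d^{-\eta/2}$. Summing this identity over $i\le j$ shows that clipping leaves $g-m_j$ unchanged. Summing it over $2l\le i\le j$ shows that
\[
b_l=(1+o(1))\<u_l,g-m_j\>+o(1)\qquad\text{for }2l-1\le j .
\]
Since $\alpha_{2l}=b_l/\|z_l\|$, Step 3 yields
\[
t_{j+2}\le(\Delta'+o(1))\,t_j+L^9/d,\qquad t_1\le L^2/d .
\]
Choose $\Delta'$ so close to $\Delta$ that $(\Delta')^k\le d^{1-3\eta/4}$. By induction, $t_j\le d^{-3\eta/4+o(1)}\le d^{-\eta/2}$ for all odd $j\le2k+1$.
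\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
The upper bounds follow from Theorem \ref{th:gamp}, taking $\cT_L(y)=\E\{G\mid Y=y\}$ in part 1.

For the lower bounds, suppose that an algorithm with $N$ passes achieves $\err(\hat v)\le\varepsilon_d$ with probability at least $1/2$. By the upper bounds we may assume $N=o(d)$. Append a pass that queries $\hat v$ and $ZA\hat v$. On success, and when $\|A\|\le C$,
\begin{equation}\label{eq:end}
\Phi_{2N+2}\le C\varepsilon_d .
\end{equation}
By Lemma \ref{lem:known}, $\Phi_0\ge\sqrt R\,(1-\<\xs,e\>^2)\ge c$ w.h.p. Proposition \ref{prop:acc} then gives $c(\sqrt R-\eta)^{2N+2}\le C\varepsilon_d$. Letting $\eta\downarrow0$ proves part 1.

For part 2, let $k=\lfloor(1-\eta)\log d/\log\Delta\rfloor-1$. Since $\rho_s>0$, Proposition \ref{prop:weak} forces $N\ge k$. We show that $\Phi_{2k}\ge c$ w.h.p. Let $U$ be the span of the first $k$ left queries, and let $F=\diag(\zeta(y_i))$. With one more pass, an algorithm could output $A^\T F\hat u$, where $\hat u$ is a uniformly random unit vector in $U$. This output has bounded norm. Since $\dim U=O(\log d)$, w.h.p.
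\[
|\<A^\T F\hat u,e\>|=|\<\hat u,F\bar g\>|\ge\|P_UF\bar g\|/\log d .
\]
So Proposition \ref{prop:weak} gives $\|P_UF\bar g\|\to0$. On the other hand, \eqref{eq:xif} and Lemma \ref{lem:res}(b) give
\[
|\<F\bar g,ZA\xs\>|\to\rho_s\,\delta\E\{\zeta^2G^2\}>0 .
\]
Hence $\Phi_{2k}\ge\|P_U^\perp ZA\xs\|^2\ge c$ w.h.p. Proposition \ref{prop:acc} and \eqref{eq:end} now give $c(\sqrt R-\eta)^{2(N+1-k)}\le C\varepsilon_d$. Letting $\eta\downarrow0$ proves part 2.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BM} M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{Bolthausen} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT 2020.
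\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, COLT 2020.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{DTT} T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, \emph{SIAM Rev.} 40 (1998).
\bibitem{FSW} Z. Fan, Y. Sun and Z. Wang, Principal components in linear mixed models with general bulk, \emph{Ann. Statist.} 49 (2021); arXiv:1903.09592.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, Estimation in Gaussian noise: properties of the minimum mean-square error, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{Haagerup} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, \emph{Invent. Math.} 50 (1979).
\bibitem{LL} Y. M. Lu and G. Li, Phase transitions of spectral initialization for high-dimensional non-convex estimation, \emph{Inf. Inference} 9 (2020).
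\bibitem{LAL} W. Luo, W. Alghamdi and Y. M. Lu, Optimal spectral initialization for signal recovery with applications to phase retrieval, \emph{IEEE Trans. Signal Process.} 67 (2019).
\bibitem{MKLZ} A. Maillard, F. Krzakala, Y. M. Lu and L. Zdeborov\'a, Construction of optimal spectral methods in phase retrieval, MSML 2021.
\bibitem{Male} C. Male, The norm of polynomials in large random and deterministic matrices, \emph{Probab. Theory Related Fields} 154 (2012).
\bibitem{MM} M. Mondelli and A. Montanari, Fundamental limits of weak recovery with applications to phase retrieval, \emph{Found. Comput. Math.} 19 (2019).
\bibitem{MTV} M. Mondelli, C. Thrampoulidis and R. Venkataramanan, Optimal combination of linear and spectral estimators for generalized linear models, \emph{Found. Comput. Math.} 22 (2022); arXiv:2008.03326.
\bibitem{MW} A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.
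\bibitem{Rangan} S. Rangan, Generalized approximate message passing for estimation with random linear mixing, ISIT 2011.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Shamir} O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.
\bibitem{Shl} D. Shlyakhtenko, $A$-valued semicircular systems, \emph{J. Funct. Anal.} 166 (1999).
\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{SC} J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.
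\bibitem{Zhang} Y. Zhang, Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials, arXiv:2609.28781.
\end{thebibliography}}

\appendix

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

Put
\[
X=\begin{pmatrix}0&W^\T\\W&0\end{pmatrix},\qquad\Gamma=\diag(I,F),\qquad\Sigma=[\beta_f,1],
\]
so that $H_f(s)=I-s\Gamma X+s^2\Gamma\Sigma$. Define $Q_{-1}=0$, $Q_0=I$ and $Q_{k+1}=\Gamma(XQ_k-\Sigma Q_{k-1})$. Primes denote the same objects for $f'$. Telescoping gives
\begin{equation}\label{eq:tele}
H_f(s)\sum_{k=0}^Js^kQ_k=I-s^{J+1}Q_{J+1}+s^{J+2}\Gamma\Sigma Q_J .
\end{equation}

\medskip\noindent\emph{The limiting operators.}
We use strong asymptotic freeness of GOE and deterministic matrices \cite{FSW}, the real analogue of \cite{Male}. Suppose that every polynomial in a finite family of deterministic matrices converges, in normalized trace and in norm, to the same polynomial in a limiting family. The theorem says that this remains true almost surely after adjoining a GOE matrix, whose limit is a free semicircular element.

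Let $p_1=[1,0]$ and $p_2=[0,1]$. For almost every label sequence, $p_1,p_2,\Gamma,\Gamma'$ converge in this sense to elements of $\mathcal B=\C\oplus L^\infty(Y)$, with the state $\varphi(b_1,b_2)=(b_1+\delta\E b_2)/(1+\delta)$. Also $X=\sqrt{1+\delta+o(1)}\,(p_1X_0p_2+p_2X_0p_1)$ for a GOE matrix $X_0$.

The free product has the following Fock representation \cite{Shl}. On $\bigoplus_{m\ge1}L^2(\mathcal B,\varphi)^{\otimes m}$, let $\mathcal B$ act on the first factor and let $\ell h=1\otimes h$. Then $\ell^*b\ell=\varphi(b)$, and $\ell+\ell^*$ is a semicircular element free from $\mathcal B$. So the limit of $X$ is $\Lambda+\Lambda^*$, where $\Lambda=\sqrt{1+\delta}\,(p_1\ell p_2+p_2\ell p_1)$, and
\begin{equation}\label{eq:rule}
\Lambda^*(b_1,b_2)\Lambda=(\delta\E b_2,\ b_1).
\end{equation}
In particular, $\Lambda^*\Gamma\Lambda=\Sigma$, and $(\Gamma'\Lambda)^*b(\Gamma\Lambda)=Kb$ for $b=[b_1,b_2]$. By induction, the limit of $Q_k$ is
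\begin{equation}\label{eq:wick}
\sum_{j=0}^k(\Gamma\Lambda)^j(\Gamma\Lambda^*)^{k-j}.
\end{equation}

\medskip\noindent\emph{Norms.}
This step is a form of Haagerup's inequality \cite{Haagerup}. For $f'=f$ we have $K^2=R_f$, so $\|(\Gamma\Lambda)^j\|^2=\|K^jI\|=R_f^{\lfloor j/2\rfloor}$. Moreover, $(\Gamma\Lambda^*)^j=\Gamma((\Gamma\Lambda)^{j-1})^*\Lambda^*$ for $j\ge1$. Thus, almost surely,
\begin{equation}\label{eq:norm}
\lim_{d\to\infty}\|Q_k\|\le C(k+1)R_f^{k/4},
\end{equation}
with $C$ independent of $k$. The same holds for $Q_k'$ with $R_{f'}$.

\medskip\noindent\emph{Expectations.}
By Wick's formula, the expectation of a word in $X,p_1,p_2,\Gamma,\Gamma'$ is a diagonal matrix. As in the moment proof of Wigner's theorem, it equals the sum over non-crossing pairings of the letters $X$, up to $O(1/d)$ uniformly in the entries. Each pairing is evaluated by repeatedly replacing an innermost $X\diag(b_1,b_2)X$ with $[\operatorname{tr}b_2/d,\ \operatorname{tr}b_1/d]$. This rule converges to \eqref{eq:rule}.

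Since $\Lambda^*$ vanishes on the first summand $L^2(\mathcal B)$, the same sum computes the compression of the limiting word to that summand. There \eqref{eq:wick} acts as $(\Gamma\Lambda)^k$, with range in the $(k+1)$-th summand. Therefore
\begin{equation}\label{eq:orth}
\big\|\E\{(Q_j')^\T bQ_k\}-\mathbf 1_{j=k}K^kb\big\|\to0,\qquad b=[b_1,b_2].
\end{equation}

\medskip\noindent\emph{Concentration.}
The complement of the convex set $\{\|W\|\le2+\sqrt\delta\}$ has exponentially small probability, and contributes negligibly to these expectations. Fix $J$. For $j,k\le J+1$, $b\in\{p_1,p_2\}$ and unit vectors $h,h'$, consider $\|Q_k\|$, $\|Q_k'\|$ and $\<h',(Q_j')^\T bQ_kh\>$. On the convex set, these are Lipschitz functions of $W$, with constants independent of $d,h,h'$. By Gaussian concentration, any fixed deviation from the values in \eqref{eq:norm} and \eqref{eq:orth} has probability at most $e^{-cd}$.

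The unit sphere of $E$ has a $1/4$-net with at most $9^{\kappa d}$ points. So for small $\kappa$, with probability at least $1-e^{-\kappa d}$, the bounds \eqref{eq:norm} hold for $k\le J+1$ with $2C$ in place of $C$, and all the matrices
\[
P_E\big((Q_j')^\T bQ_k-\mathbf 1_{j=k}K^kb\big)P_E,\qquad j,k\le J,
\]
have norm below any prescribed constant.

Since $s_0R_f^{1/4}<1$, for large $J$ the identity \eqref{eq:tele} gives (a), with $C$ independent of $J$. It also gives
\[
\Big\|H_f(s)^{-1}-\sum_{k\le J}s^kQ_k\Big\|\le CJ\,(s_0R_f^{1/4})^J ,
\]
and likewise for $f'$ at $s=1$. Choose $J$ large in terms of $\eta$. Part (b) follows from the case $j=0$, $b=I$. Part (c) follows by summing over $j,k\le J$; the series $\sum_kK^kb$ converges because $|\delta\E\{ff'\}|<1$. \qed

\section{Proof of Theorem \ref{th:krylov}}

Let $D_0=B^\T ZB$, which also has limiting spectral distribution $\nu$.

\subsection{The Krylov Lower Bound}

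Put $h_1=Z\bar g$ and $h_2=\cT_L(y)/\sqrt d$. The projection onto $e^\perp$ of any vector in $\mathcal K_t$ has the form $p_1(D_0)B^\T h_1+p_2(D_0)B^\T h_2$, with polynomials of degree at most $t$. The projection $w$ of $\xs$ satisfies $(\lambda_1-D_0)w=\<\xs,e\>B^\T h_1$.

Let $\mathsf h=(Z_sG,Z_L)^\T$. If its two entries are linearly dependent random variables, then $h_2$ is a multiple of $h_1$ and we discard it. So we may assume that $\E\{\mathsf h\mathsf h^\T\}$ is positive definite.

Fix a nonreal $z$ and condition on $(g,y)$. The off-diagonal entries of $B(z-D_0)^{-1}B^\T$ have mean zero, because flipping the sign of a row of $B$ preserves $D_0$. By the Sherman--Morrison formula, the mean of the $i$-th diagonal entry is $1/(\omega(z)-Z_{ii})+o(1)$, uniformly in $i$. With the Gaussian Poincar\'e inequality, this gives
\[
\big(h_a^\T B(z-D_0)^{-1}B^\T h_b\big)_{a,b}\to\delta\,\E\left\{\frac{\mathsf h\mathsf h^\T}{\omega(z)-Z_s}\right\}.
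\]
So the matrix spectral measure of $D_0$ at $(B^\T h_1,B^\T h_2)$ converges weakly. On $O$, its limit has the continuous, positive definite density
\[
\frac\delta\pi\,{\rm Im}\,\omega\ \E\left\{\frac{\mathsf h\mathsf h^\T}{|\omega-Z_s|^2}\right\}.
\]

Let $I\subset O$ be a finite union of nondegenerate closed intervals. Let $0\le\chi\le1$ be continuous, equal to $1$ on $I$, and compactly supported in $O$. Applying $\chi(D_0)$ does not increase distances, and $\lambda_1$ stays away from the support of $\chi$. For fixed $t$, the resulting least squares problem in $(p_1,p_2)$ has converging coefficients and a positive definite limiting Gram matrix. Hence, w.h.p.,
\[
\min_{v\in\mathcal K_t}\err(v)\ge c\min_{\deg p\le t}\int_I\Big(\frac1{\theta-a}-p(a)\Big)^2{\rm d}a\ge c'\min_{\substack{\deg q\le t+1\\ q(\theta)=1}}\int_Iq(a)^2\,{\rm d}a,
\]
where $c,c'$ do not depend on $t$. The Bernstein--Walsh inequality \cite{Ransford} gives $1\le e^{(t+1)\mathsf g_I(\theta)}\max_I|q|$. Expanding $q$ in Legendre polynomials on each interval gives $\max_I|q|^2\le C(t+2)^2\int_Iq^2$. So the error is at least $c(t+2)^{-2}e^{-2t\mathsf g_I(\theta)}$. By (B), $S\setminus O$ is finite, so $\mathsf g_I(\theta)\downarrow\mathsf g_S(\theta)$ as $I\uparrow O$. This proves part 1.

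\subsection{Comparison of the Two Rates}

Consider the $L^2$-valued function
\[
\Psi(z)=\frac{\sqrt\delta\,Z_s}{\omega(z)-Z_s},
\]
which is holomorphic off the real line. Taking imaginary parts in \eqref{eq:MP} gives ${\rm Im}\,z={\rm Im}\,\omega\,(1-\|\Psi(z)\|^2)$. Hence
\begin{equation}\label{eq:contract}
\|\Psi(z)\|^2=\delta\,\E\left\{\frac{Z_s^2}{|\omega(z)-Z_s|^2}\right\}<1,\qquad z\notin\R .
\end{equation}

We first extend $\Psi$ across each real point $a\notin S$. The function $\omega$ is meromorphic near $a$ and real on the real axis. If $\omega(a)=\infty$, the extension is immediate. Otherwise, by the open mapping theorem, \eqref{eq:contract} holds for every nonreal value of $\omega$ near $\omega(a)$. So the measure $b^2\,\mathbb P(Z_s\in{\rm d}b)$ gives mass at most $2r^2/\delta$ to each small interval of radius $r$ near $\omega(a)$. It therefore vanishes near $\omega(a)$, and $\Psi$ extends holomorphically.

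As $z\to\infty$, $z\Psi(z)\to\sqrt\delta Z_s$. Thus $\log\|\Psi\|+\mathsf g_S$ is subharmonic on the complement of $S$ in the Riemann sphere. Its upper limit on $S$ is at most $0$. By the maximum principle,
\begin{equation}\label{eq:schwarz}
\|\Psi(z)\|\le e^{-\mathsf g_S(z)} .
\end{equation}
The upper left block of $H_\zeta^{-1}$, built from $B$, is $(\theta-D_0)^{-1}$. By Lemma \ref{lem:res}(a) and (b), it is bounded and its diagonal entries tend to $1$ uniformly. So $\omega(\theta)=1$ and $\|\Psi(\theta)\|^2=R$. This proves $R\le\RK$.

Suppose that equality holds, and let $\phi(z)=\E\{\Psi(z)\Psi(\theta)\}/\sqrt R$. By \eqref{eq:schwarz}, the subharmonic function $\log|\phi|+\mathsf g_S$ is at most $0$. It vanishes at $\theta$, hence everywhere. So $|\phi|=\|\Psi\|$, and every $\Psi(z)$ is parallel to $\Psi(\theta)$. Letting $z\to\infty$ shows that $Z_s$ is proportional to $Z_s/(1-Z_s)$. Hence $Z_s$ takes a single nonzero value.

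Conversely, suppose that $Z_s=c$ with probability $p$ and $Z_s=0$ otherwise. Then $\|\Psi\|=|\phi|$ with $\phi=c\sqrt{\delta p}/(\omega-c)$, and \eqref{eq:MP} becomes
\[
z=c(1+\delta p)+c\sqrt{\delta p}\,(\phi+1/\phi).
\]
So $\phi$ is the inverse Joukowski map of the interval $S$, and $|\phi|=e^{-\mathsf g_S}$. Evaluating at $\theta$ gives $R=\RK$. \qed

\end{document}
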